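\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}

\title{Optimal Federated Fr\'echet Means in High Dimension\\ via Alternating Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian federated learning (FL) algorithms such as RFedAGS let each available agent upload one tangent vector per round. This paper determines how accurate any algorithm can be with that bandwidth, or with any bandwidth short of a Hessian. The task is the Fr\'echet mean of data in a unit ball of the $d$-dimensional sphere or hyperbolic space, whose curvature $\kappa$ is bounded in absolute value by a small constant. Partial participation enters through one integer, the depth $\ell$ of the schedule, which equals the number of rounds when all agents participate. With $B$ bits per agent and $d\lesssim B\lesssim d^2$, the minimax error is
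\[
|\kappa|^{\ell}\,(d/B)^{\lceil \ell/2\rceil}\,B^{-\lfloor \ell/2\rfloor/2},
\]
up to polylogarithmic factors when $\ell$ and the number of agents are fixed. Odd and even rounds therefore obey different laws. The lower bound allows arbitrary messages and unlimited local computation. It is attained by a new server aggregation that alternates between two sketches. At nearly the bandwidth of a gradient stream, this aggregation gains a factor of about $\sqrt d$ every two rounds over every method that exchanges streams of exact local gradients.
\end{abstract}

\section{Introduction}\label{sec1}

In federated learning (FL), a server fits a model to data that stay with the agents, and the scarce resources are communication rounds and uplink bandwidth. When the model lies on a Riemannian manifold, the server must also decide how to combine information computed at different points.

Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24} proposed RFedAGS for this setting. One of its rounds has two steps:
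\begin{enumerate}[(i)]
\item each agent runs several local stochastic gradient steps, transports the gradients back to the global iterate, and adds them into one tangent vector, its \emph{gradient stream};
\item the server takes a weighted average of the streams of the agents that happen to respond, and applies a retraction.
\end{enumerate}
Under a Polyak--\L ojasiewicz condition, they prove an optimality gap of $\mathcal O(1/T)$ after $T$ rounds with decaying step sizes, and linear convergence to a neighborhood with fixed ones~\cite[Theorems~3.3 and~3.5]{HHJM24}. Two of their three main experiments minimize weighted sums of squared distances.

This paper asks how much better one can do with the same rounds, the same participation pattern and uploads of about the same size. We answer the question for the Fr\'echet mean
\begin{equation}\label{eq:problem}
x^*=\argmin_{x\in\mathcal M}F(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\frac12\,\E_{z\sim\mathcal D_i}\big[\dist^2(x,z)\big].
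\end{equation}
Here $\mathcal M$ is the $d$-dimensional sphere or hyperbolic space of curvature $\kappa$, and agent $i$ holds the distribution $\mathcal D_i$. This problem isolates the cost of curvature. If $\kappa=0$, one report of the local mean from each agent solves it exactly, however different the $\mathcal D_i$ are.

\paragraph{Related works.}
Other Riemannian FL algorithms aggregate by tangent means~\cite{LM23} or by projection~\cite{ZHSJ24,PBG26}. Parallel estimation of Fr\'echet means from identically distributed samples is studied in~\cite{SZL18,BS25}. A quantized Riemannian gradient method for eigenvectors, with a linear rate, is given in~\cite{ADVA21}. None of these works identifies the best accuracy for a given number of rounds and bits. The lower bounds for geodesically convex optimization~\cite{CB22,Cri26,WZZ26} count oracle calls, so they do not restrict agents who know their own objectives completely.

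In Euclidean space, lower bounds on the total number of bits appear in~\cite{TL87,AK21,GLP24}. The closest work on rounds is that of Arjevani and Shamir~\cite{AS15}. They prove multi-round lower bounds under a structural assumption on the algorithm, and a one-round lower bound for arbitrary messages of $o(d^2)$ bits. They choose their hard Hessians freely. The Hessians in~\eqref{eq:problem} are much more constrained: they differ from a multiple of the identity by $\mathcal O(|\kappa|)$ in nuclear norm. This constraint is what our algorithm exploits and what our lower bound must respect. Table~\ref{tab} summarizes the bounds for~\eqref{eq:problem}.

Several of our tools come from elsewhere. Correcting a model of the objective by an exact gradient is the idea of DANE~\cite{SSZ14}, and compressed Hessians are used in FedNL~\cite{SIQR22}. The power-series feature map is as in~\cite{SSS11}. The one-bit Gaussian estimator is from~\cite{PV13,ZDH24}. Treating the leading singular directions separately and randomizing the rest is in the spirit of Hutch++~\cite{MMMW21}. Our scheduling rule is a synchronizer in the sense of~\cite{Awe85}. The lower bound follows the pattern of pointer chasing~\cite{NW93}, and its covariance step is related to the analyses of gap-Hamming distance and correlation estimation in~\cite{CR12,Vid12,HLPS19}.

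\begin{table}[ht]
\centering\small
\caption{Bounds on $\dist(\hat x,x^*)$ for Problem~\eqref{eq:problem}. The last four rows concern a schedule of depth $\ell$ and omit factors that depend on $N$, $\ell$ and $\log(d/|\kappa|)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithms & Uploads per agent & Type of bound & Error\\
\midrule
RFedAGS, decaying steps~\cite{HHJM24} & one vector per round & upper & $\mathcal O(T^{-1/2})$\\
All stream methods (Theorem~\ref{th:stream}) & any number of vectors & lower & $|\kappa|^\ell$\\
RFedAS (Theorem~\ref{th:upper}) & about $d$ bits & upper & $|\kappa|^\ell d^{-\lfloor\ell/2\rfloor/2}$\\
RFedAS (Theorem~\ref{th:upper}) & $B$ bits & upper & $\mathcal E_\ell$ of~\eqref{eq:rate}\\
All protocols (Theorem~\ref{th:lower}) & $B$ bits & lower & $\mathcal E_\ell$ of~\eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Challenges.}
An upload of about $d$ bits cannot describe a Hessian accurately in operator norm, so an analysis that tracks only the size of the error does not see the gain. One must also track how the error is spread over directions, and do so for a nonlinear equation. For the lower bound, all the hardness has to be encoded in bounded data points. The encoding must then survive the nonlinear terms, which are much larger than the error to be proved.

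\paragraph{Contributions.}
Define
\begin{equation}\label{eq:rate}
\mathcal E_\ell:=|\kappa|^{\ell}\,(d/B)^{\lceil \ell/2\rceil}\,B^{-\lfloor \ell/2\rfloor/2}.
\end{equation}
\begin{enumerate}[1.]
\item We give an algorithm, RFedAS, whose error is about $\mathcal E_\ell$ on every participation schedule of depth $\ell$, for arbitrarily heterogeneous data (Theorem~\ref{th:upper}).
\item We prove a matching lower bound for all randomized protocols on every such schedule (Theorem~\ref{th:lower}). The exponents of $\kappa$, $d$ and $B$ are therefore all optimal.
\item We show that streams of exact local gradients cannot gain any power of $d$, whatever the local steps, step sizes and weights (Theorem~\ref{th:stream}).
\item Under the random participation model of~\cite{HHJM24}, we compute the exact limit, as $d\to\infty$, of the best probability of reaching accuracy $d^{-s}$ in $T$ rounds (Theorem~\ref{th:random}).
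\end{enumerate}

\paragraph{Notations.}
We represent $\mathcal M$ as $\{(x^0,x)\in\R\times\R^d:(x^0)^2+\kappa\|x\|^2=1\}$ with metric $\|\mathrm dx\|^2+(\mathrm dx^0)^2/\kappa$, keeping only the sheet $x^0>0$ if $\kappa<0$. A point with $x^0>0$ is identified with $x$. Thus $\Ball=\{\|x\|\le1\}$ is a geodesic ball of radius $1+\mathcal O(|\kappa|)$ about the origin. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$. The positive part of a symmetric matrix $S$ is $S_+$, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The letter $C$ denotes universal constants that may change from line to line.

\section{RFedAS: Riemannian Federated Alternating Sketches}\label{sec2}

Appendix~\ref{app:A} collects the geometric facts that we use. Throughout, the data lie in $\Ball$ and $|\kappa|$ is small, as specified in Assumption~\ref{ass:data}.

\paragraph{A fixed-point form of the mean.}
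Let $w$ be the function, holomorphic near $1$, with $w(\cos\theta)=\theta/\sin\theta$. We add two scalar unknowns, which absorb the dependence of the optimality condition on $\|x\|^2$. Put $D=d+2$, write $u=(\alpha,\sigma,y)\in\R\times\R\times\R^d$, and let $a=1+\alpha/40$. Define
\begin{gather*}
\omega_z(\alpha,\sigma,t)=w\bigg(\frac{z^0+\kappa t/a}{\sqrt{1+\kappa\sigma/a^2}}\bigg)-1,\qquad X(u)=\frac{y}{\sqrt{a^2+\kappa\|y\|^2}},\\
b_i=\E_{z\sim\mathcal D_i}\big(40(z^0-1),\,0,\,z\big),\qquad
\Gamma_i(u)=\E_{z\sim\mathcal D_i}\Big[\omega_z(\alpha,\sigma,\langle y,z\rangle)\,\big(40z^0,\langle y,z\rangle,z\big)\Big].
\end{gather*}
Dropping the index $i$ means averaging over agents. For $b\in\R^D$ whose last $d$ coordinates are $\bar z$, let $L_b(\alpha,\sigma,y)=(\alpha,\sigma+\langle y,\bar z\rangle,y)$. Finally, on $\mathcal U=\{u:\|u\|\le10\}$ define the feature map
\[
\Phi(u)=\bigoplus_{q\ge0}(u/20)^{\otimes q}\ \in\ \mathcal H:=\bigoplus_{q\ge0}(\R^D)^{\otimes q}.
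\]

\begin{lemma}[Proved in Appendix~\ref{pf:lift}]\label{lem:lift}
There is a universal constant $C_0\ge1$ such that, with $\delta=C_0|\kappa|\le1/100$, the following hold.
\begin{enumerate}[1.]
\item $\|b_i\|\le3/2$, and $\Gamma_i=A_i\Phi$ on $\mathcal U$ for a linear map $A_i:\mathcal H\to\R^D$ with $\|A_i\|_*\le\delta$.
\item Some $u^*$ with $\|u^*\|\le2$ satisfies $u^*=L_b(b+\Gamma(u^*))$ and $X(u^*)=x^*$. The map $X$ is $C$-Lipschitz on $\mathcal U$.
\end{enumerate}
\end{lemma}

\paragraph{Two sketches.}
Fix an integer $1\le m\le D$ and let $n=mD$. For a square-integrable random vector $Y$ in $\R^D$, define
\[
\|Y\|_\diamond=\inf_{Y=e+e'}\Big\{\sqrt m\,\big\|\E[ee^T]\big\|^{1/2}+\|e'\|_{L^2}\Big\},
\]
where $e$ and $e'$ range over square-integrable random vectors. This quantity satisfies the triangle inequality, and for every deterministic matrix $L$,
\begin{equation}\label{eq:norms}
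\|Y\|_\diamond\le\|Y\|_{L^2}\le\sqrt{D/m}\,\|Y\|_\diamond,\qquad \|LY\|_\diamond\le\|L\|\,\|Y\|_\diamond .
\end{equation}
It discounts errors that are spread evenly over all directions.

\begin{lemma}[Proved in Appendix~\ref{pf:sketch}]\label{lem:sketch}
Every $A:\mathcal H\to\R^D$ with $\|A\|_*\le\delta$ has a deterministic splitting $A=H+R$ with
\[
\|H\|\le\delta,\qquad\|R\|\le2\delta/m,\qquad\|R\|_{\mathrm F}\le2\delta/\sqrt m .
\]
Using shared randomness, the holder of $A$ can send $Cn\log(2m)$ bits that determine two maps $\widehat H$ and $\widehat A$ from $\mathcal H$ to $\R^D$ with the following property. For every square-integrable random $h\in\mathcal H$ independent of that randomness, $\|\widehat H(h)\|$ and $\|\widehat A(h)\|$ are at most $7\delta\|h\|$, and
\[
\|\widehat H(h)-Hh\|_{L^2}\le\frac{2\delta}{\sqrt n}\|h\|_{L^2},\qquad
\|\widehat A(h)-Ah\|_\diamond\le\frac{8\delta}{\sqrt n}\|h\|_{L^2}.
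\]
\end{lemma}

By the triangle inequality, all these bounds also hold for averages over agents.

\paragraph{A new server aggregation.}
Algorithm~\ref{alg} solves the fixed-point equation with $\widehat A$ in odd stages and with $\widehat H$ in even stages. An odd stage leaves an error that is mostly isotropic noise. An operator of bounded nuclear norm barely responds to such noise, so the next stage removes most of it. That stage avoids $\widehat A$, which would put the noise back.

\begin{algorithm}[ht]
\caption{Riemannian Federated Alternating Sketches: RFedAS}\label{alg}
\begin{algorithmic}[1]
\Require Number of stages $\ell$, rank $m$; set $K=1+\lceil\log_2n\rceil$, $\epsilon_0=(\delta/D)^\ell$ and $u_0=0$.
\For{$j=1,\dots,\ell$}
\State Agent $i$ uploads $\Gamma_i(u_{j-1})$, and $b_i$ if $j=1$, rounded deterministically to within $\epsilon_0$;
\State Agent $i$ uploads $K$ fresh independent sketches of $A_i$ from Lemma~\ref{lem:sketch};
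\State The server averages the rounded vectors into $\tilde g$ and $\tilde b$, and sets $u^{(0)}=u_{j-1}$;
\For{$k=1,\dots,K$} \Comment{No communication}
\State Let $\Psi_k$ be the average of the $k$-th maps $\widehat A_i$ if $j$ is odd, and of the $k$-th maps $\widehat H_i$ if $j$ is even;
\State $u^{(k)}\gets L_{\tilde b}\big(\tilde b+\tilde g+\Psi_k(\Phi(u^{(k-1)})-\Phi(u^{(0)}))\big)$;
\EndFor
\State $u_j\gets u^{(K)}$;
\EndFor
\Ensure $\hat x$, the Euclidean projection of $X(u_\ell)$ onto $\Ball$.
\end{algorithmic}
\end{algorithm}

\paragraph{Arbitrary partial participation.}
A \emph{schedule} is a sequence $\mathcal S_1,\dots,\mathcal S_T\subseteq[N]$, where $\mathcal S_t$ is the set of agents that upload in round $t$. Under full participation, each stage takes one round and the server need only broadcast $u_j$. In general, the server forwards all uploads, and a participating agent sends every stage message that it can already compute and has not yet sent.

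\begin{definition}
A \emph{relay} of length $\ell$ is a sequence $(i_1,\dots,i_\ell)$ of agents in which neighbors are distinct. A schedule \emph{serves} it if there are rounds $t_1<\dots<t_\ell\le T$ with $i_j\in\mathcal S_{t_j}$. The \emph{depth} of a schedule is the largest $\ell$ such that it serves every relay of length $\ell$.
\end{definition}

\begin{theorem}[Proved in Appendix~\ref{pf:sync}]\label{th:sync}
On every schedule of depth at least $\ell$, the rule above completes all $\ell$ stages.
\end{theorem}

\section{Convergence Analysis and Lower Bounds}\label{sec3}

This section states the upper and lower bounds. Their proofs are in Appendix~\ref{app:B}.

\subsection{Assumptions}

\begin{assumption}\label{ass:data}
We have $N\ge2$, $d\ge2$ and $0<|\kappa|\le\kappa_0$, where $\kappa_0$ is a sufficiently small universal constant. Each $\mathcal D_i$ is a Borel probability measure on $\Ball$.
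\end{assumption}

Data in a ball of radius about $r$ reduce to this case by scaling, with $\kappa r^2$ in place of $\kappa$. On $\Ball$, the Riemannian Hessian of $F$ lies between $1/2$ and $2$. Hence $F(x)-F(x^*)$ and $\|\mathrm{grad}F(x)\|^2$, the measures used in~\cite{HHJM24}, are both within constant factors of $\dist^2(x,x^*)$.

\begin{assumption}\label{ass:comm}
In round $t$, each agent $i\in\mathcal S_t$ uploads a bit string whose length is determined by the schedule. The string is an arbitrary measurable function of $\mathcal D_i$, the schedule, shared randomness and all uploads of earlier rounds. Each agent uploads at most $B$ bits in total. The output $\hat x\in\Ball$ is a function of the schedule, the shared randomness and the uploads.
\end{assumption}

We call this a \emph{protocol with budget $B$}. Computation and downlink communication are not charged. A protocol may know the schedule in advance, although RFedAS does not need to.

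\subsection{Convergence properties}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass:data} hold. There is a universal constant $C$ with the following property. Let $\ell\ge1$, $\Lambda=C\ell^2\log^2(d/|\kappa|)$ and $\Lambda d\le B\le d^2$. For a suitable $m$, Algorithm~\ref{alg} has budget $B$, and for all data and every schedule of depth at least $\ell$,
\[
\big(\E[\dist^2(\hat x,x^*)]\big)^{1/2}\le\Lambda^\ell\,\mathcal E_\ell .
\]
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{ass:data} and~\ref{ass:comm} hold. There is a universal constant $C$ with the following property. Let $\ell\ge1$ and $0<\eta\le1/2$, let $\mathcal R$ be a nonempty set of relays of length $\ell+1$, and put $Q=(N\ell|\mathcal R|/\eta)^C$. If $d\le B\le d^2/Q$, there are random, finitely supported $\mathcal D_1,\dots,\mathcal D_N$ such that
\[
\mathbb P\big\{\dist(\hat x,x^*)\ge Q^{-\ell}\mathcal E_\ell\big\}\ge1-\eta
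\]
for every protocol with budget $B$ and every schedule that fails to serve some member of $\mathcal R$.
\end{theorem}

\begin{remark}
Consider a schedule of depth exactly $\ell\ge1$. Take $\eta=1/2$ and let $\mathcal R$ consist of one unserved relay. For $\Lambda d\le B\le d^2/(N\ell)^C$, the two theorems give
\[
(N\ell)^{-C\ell}\,\mathcal E_\ell\ \le\ \inf_{\rm protocols}\ \sup_{\rm data}\ \big(\E[\dist^2(\hat x,x^*)]\big)^{1/2}\ \le\ \Lambda^\ell\,\mathcal E_\ell .
\]
An odd round thus multiplies the optimal error by about $|\kappa|d/B$, and an even round by about $|\kappa|/\sqrt B$. For fixed $N$ and $\kappa$, accuracy $\epsilon$ in one, two, three or four full rounds costs
\[
d/\epsilon,\qquad(d/\epsilon)^{2/3},\qquad(d^2/\epsilon)^{2/5},\qquad(d^2/\epsilon)^{1/3}
\]
bits respectively, up to logarithms, whenever the stated value lies between $d$ and $d^2$.
\end{remark}

We next compare with gradient streams. In a \emph{stream method}, every party starts from the origin, and the server and agents exchange any number of exact points and tangent vectors. A party forms new ones from those it holds by evaluating the exact gradient of its own objective, taking arbitrary linear combinations, and applying $\mathrm{Exp}$, $\mathrm{Exp}^{-1}$, parallel transport, or the projection retraction and transport. With these operations and exact local gradients, the class contains RFedAGS for all numbers of local steps, step sizes and weights. It also contains the tangent-mean methods of~\cite{LM23}.

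\begin{theorem}\label{th:stream}
Let Assumption~\ref{ass:data} hold and $1\le\ell<d$. For every schedule of depth at most $\ell$, there are data on which every stream method has $\dist(\hat x,x^*)\ge(N\ell)^{-C\ell}|\kappa|^\ell$.
\end{theorem}

\begin{remark}
Fix $N$, $\kappa$ and $s>0$, and let $d\to\infty$. Under full participation, stream methods need $\Omega(\log d/\log\log d)$ rounds to reach accuracy $d^{-s}$. RFedAS reaches it in $2\lfloor2s\rfloor+2$ rounds with $\mathcal O(d\log^2d)$ bits per agent.
\end{remark}

\subsection{Random participation}

As in~\cite[Assumption~2.1]{HHJM24}, let agent $i$ participate in each round independently with probability $p_i>0$. Let $T_\ell$ be the first round at which the schedule has depth at least $\ell$.

\begin{theorem}\label{th:random}
Let Assumptions~\ref{ass:data} and~\ref{ass:comm} hold. Fix $N,\kappa,T,p_1,\dots,p_N$ and $\beta\in[1,2)$, and let $B=d^\beta\log^3d$. Put $s_\ell=(\beta-1)\lceil\ell/2\rceil+\frac\beta2\lfloor\ell/2\rfloor$. Fix $s>s_1$ different from every $s_\ell$, and let $\ell^*=\min\{\ell:s_\ell>s\}$. Then
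\[
\lim_{d\to\infty}\ \sup_{\rm protocols}\ \inf_{\rm data}\ \mathbb P\{\dist(\hat x,x^*)\le d^{-s}\}=\mathbb P\{T_{\ell^*}\le T\}.
\]
RFedAS attains this limit without knowing or estimating the $p_i$. Moreover, for every $\ell\ge1$,
\[
\lceil\ell/2\rceil\,\E[T_1]\le\E[T_\ell]\le\ell\,\E[T_1].
\]
\end{theorem}

In flat space $T_1$ rounds suffice, and $\E[T_1]=\Theta(p^{-1}\log N)$ when all $p_i=p\le1/2$. The delays caused by curvature and by partial participation therefore multiply.

\section{Conclusions}

We have determined the optimal dependence on curvature, dimension and bandwidth for federated Fr\'echet means on spheres and hyperbolic spaces, for every participation schedule. Streams of exact gradients miss the optimum by a power of the dimension, and alternating sketches attain it.

The results have three limits. The bounds differ by a factor polynomial in $N$, $\ell$ and $\log(d/|\kappa|)$ per stage, so the sharp dependence on $N$ remains open. The lower bounds extend to larger data balls by inclusion, but the upper bound needs $|\kappa|r^2$ to be small. Finally, RFedAS is optimal in communication, and we make no claim about its running time.

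\clearpage
\begin{center}\LARGE Appendix\end{center}
\appendix

\section{Preliminaries}\label{app:A}

Let $c(x,z)=x^0z^0+\kappa\langle x,z\rangle$. It equals $\cos(\sqrt\kappa\dist(x,z))$ if $\kappa>0$ and $\cosh(\sqrt{-\kappa}\dist(x,z))$ if $\kappa<0$. If $\|x\|,\|z\|\le\varrho\le1$, then $|c(x,z)-1|\le C|\kappa|\varrho^2$. The logarithm map is
\begin{equation}\label{eq:log}
\mathrm{Exp}_x^{-1}(z)=w(c)\big((z^0,z)-c\,(x^0,x)\big),\qquad c=c(x,z),
\end{equation}
and $w(1)=1$, $w'(1)=-1/3$. On $\Ball$ we have $\frac12\|x-z\|\le\dist(x,z)\le2\|x-z\|$.

A probability measure supported in a closed geodesic ball, of radius less than $\pi/(2\sqrt\kappa)$ if $\kappa>0$, has a unique Fr\'echet mean, and the mean lies in that ball~\cite[Theorem~2.1]{Afs11}. Since $\mathrm{grad}F(x)=-\E[\mathrm{Exp}_x^{-1}(z)]$ for $z\sim\frac1N\sum_i\mathcal D_i$, we obtain
\begin{equation}\label{eq:karcher}
\E\big[w(c)\,(z^0,z)\big]=\lambda\,(x^{*0},x^*),\qquad\lambda=\E[w(c)c],\qquad c=c(x^*,z).
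\end{equation}

We use two standard estimates from~\cite{Ver18}. A subset of a ball of radius $r$ in $\R^D$ has an $\epsilon$-net of at most $(1+2r/\epsilon)^D$ points. A $p\times q$ standard Gaussian matrix $G$ has $\E\|G\|\le\sqrt p+\sqrt q$. The Gaussian Poincar\'e inequality also gives $\mathrm{Var}\|G\|\le1$. Finally, a random vector with covariance $\Sigma$ has differential entropy at most $\frac12\ln\det(2\pi e\Sigma)$.

\section{Proofs of Theorems in Section~\ref{sec3}}\label{app:B}

\subsection{Supporting lemmas}

The first lemma serves the upper bound. It shows that isotropic errors remain harmless after passing through $\Phi$.

\begin{lemma}\label{lem:feature}
The map $\Phi$ is $1$-Lipschitz on $\mathcal U$. If $A:\mathcal H\to\R^D$ is deterministic with $\|A\|\le\gamma$ and $\|A\|_{\mathrm F}\le\gamma\sqrt m$, then all random $u,u'\in\mathcal U$ satisfy
\[
\|A(\Phi(u)-\Phi(u'))\|_{L^2}\le\gamma\,\|u-u'\|_\diamond .
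\]
\end{lemma}

\begin{proof}
Telescoping gives $\Phi(u)-\Phi(u')=J(u-u')$, where $J$ is the linear map
\[
Je=\sum_{q\ge1}20^{-q}\sum_{p=1}^qu^{\otimes(p-1)}\otimes e\otimes u'^{\otimes(q-p)}.
\]
Since $\sum_qq\,20^{-q}10^{q-1}=1/5$, we have $\|J\|\le1$. Let $A_{q,p}(e)$ be the tensor obtained by contracting slot $p$ of the degree-$q$ block of $A$ with $e$. For all $u,u'\in\mathcal U$,
\[
\|AJe\|\le\sum_{q\ge1}\sum_{p=1}^q20^{-q}10^{q-1}\|A_{q,p}(e)\|_{\mathrm F}.
\]
Also $\E\|A_{q,p}(e)\|_{\mathrm F}^2\le\|A\|_{\mathrm F}^2\|\E[ee^T]\|$. Thus $\|AJe\|_{L^2}\le\gamma\sqrt m\,\|\E[ee^T]\|^{1/2}$, however $e$ depends on $u$ and $u'$. For a decomposition $u-u'=e+e'$, add the bound $\|AJe'\|_{L^2}\le\gamma\|e'\|_{L^2}$ and take the infimum.
\end{proof}

The remaining lemmas serve the lower bounds and use their own integers $m\le k$. Put $k_{-1}=1$. For $0\le j\le\ell$, put $k_j=m$ if $j$ is even and $k_j=k$ if $j$ is odd. Given matrices $G_j\in\R^{k_j\times k_{j-1}}$, define
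\[
v_{-1}=1,\qquad v_j=G_jv_{j-1}/\sqrt{k_j}.
\]
Suppose the $G_j$ are independent standard Gaussian matrices. Then $\|v_j\|^2$ is a product of independent normalized chi-square variables, so $\E\|v_j\|^2=1$ and $\E\|v_j\|^4\le(1+2/m)^{\ell+1}$. For $m\ge2(\ell+1)$ this gives
\begin{equation}\label{eq:length}
\E\big|\|v_j\|^2-1\big|\le2\sqrt{(\ell+1)/m}.
\end{equation}

For an unserved relay $(i_0,\dots,i_\ell)$, extend the schedule beyond round $T$ by rounds in which every agent uploads the empty string. Define
\begin{equation}\label{eq:times}
t_{-1}=0,\qquad t_j=\min\{t>t_{j-1}:i_j\in\mathcal S_t\}.
\end{equation}
Then $t_\ell>T$.

\begin{lemma}\label{lem:chain}
Let $2(\ell+1)\le m\le k$. Suppose that $(i_0,\dots,i_\ell)$ is unserved and that the agents' inputs are independent standard Gaussian matrices $G_0,\dots,G_\ell$, with $G_j$ held by $i_j$. Any unit vector $\hat e$ computed from the uploads of a protocol with budget $B$ satisfies
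\[
\E\langle\hat e,v_\ell\rangle^2\le\frac1m+2\ell\bigg(\sqrt{\frac{NB}{mk}}+\sqrt{\frac{\ell+1}m}\bigg).
\]
\end{lemma}

\begin{proof}
Fix the shared randomness. Let $\mathcal F_j$ be generated by $G_0,\dots,G_{j-1}$ and all uploads before round $t_j$. Put $S_j=\E[v_jv_j^T\mid\mathcal F_j]$. Since $\E\tr S_j=1$, we may define
\[
\varepsilon_j:=\E\tr(I/k_j-S_j)_+=\E\tr(S_j-I/k_j)_+ .
\]
Agent $i_0$ is silent before $t_0$, so $G_0$ is independent of $\mathcal F_0$ and $\varepsilon_0=0$. Now fix $j\ge1$, and let $\Sigma_j$ be the covariance of the $mk$ entries of $G_j$ given $\mathcal F_j$.

\emph{Step 1: independence.} A transcript occurs exactly when each agent, shown the earlier part of it, produces its own recorded uploads. This imposes a separate constraint on each agent's input. Hence, given any $\mathcal F_{j'}$, the unrevealed matrices of different agents are independent, and those of one agent have the Gaussian law conditioned on its own constraint.

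Let $\mathcal G$ be generated by $\mathcal F_{j-1}$ and the upload of $i_j$ in round $t_{j-1}$, if there is one. Since $i_j\ne i_{j-1}$, this upload is independent of $G_{j-1}$ given $\mathcal F_{j-1}$. Therefore
\begin{equation}\label{eq:indep}
\E[v_{j-1}v_{j-1}^T\mid\mathcal G]=S_{j-1}.
\end{equation}
Agent $i_j$ does not hold $G_{j-1}$ and is silent strictly between $t_{j-1}$ and $t_j$. Its constraint under $\mathcal F_j$ thus involves only $G_0,\dots,G_{j-2}$, the uploads before $t_{j-1}$, and its own upload in round $t_{j-1}$. Consequently $\Sigma_j$ is $\mathcal G$-measurable.

\emph{Step 2: entropy.} The matrix $G_j$ is independent of $G_0,\dots,G_{j-1}$, and the uploads take at most $2^{NB}$ values. Its mutual information with $\mathcal F_j$ is therefore at most $NB$ nats. The entropy bound of Appendix~\ref{app:A} gives $\E\ln\det\Sigma_j\ge-2NB$. Also $\E\tr\Sigma_j\le mk$. Let $\Xi=(I-\Sigma_j)_+$, so that $0\preceq\Xi\preceq I$. Applying $(1-x)_+^2\le2(x-1-\ln x)$ to the eigenvalues of $\Sigma_j$ yields $\E\|\Xi\|_{\mathrm F}^2\le4NB$. Hence
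\begin{equation}\label{eq:deficit}
\E\tr\Xi\le2\sqrt{NB\,mk}.
\end{equation}

\emph{Step 3: recursion.} For $v\in\R^{k_{j-1}}$, let $V_v$ be the linear map $G\mapsto Gv$, so that $V_vV_v^T=\|v\|^2I$. Define the symmetric matrix $\bar\Xi$ by $v^T\bar\Xi v=\tr(V_v\Xi V_v^T)/k_j$. It is $\mathcal G$-measurable, $0\preceq\bar\Xi\preceq I$, and $\tr\bar\Xi=\tr\Xi/k_j$. The vector $v=v_{j-1}$ is $\mathcal F_j$-measurable, so
\[
S_j\succeq\frac1{k_j}V_v\Sigma_jV_v^T\succeq\frac1{k_j}\big(\|v\|^2I-V_v\Xi V_v^T\big).
\]
It follows that $\tr(I/k_j-S_j)_+\le|1-\|v\|^2|+v^T\bar\Xi v$. By~\eqref{eq:indep},
\[
\E[v^T\bar\Xi v]=\E\tr(\bar\Xi S_{j-1})\le\frac{\E\tr\Xi}{mk}+\varepsilon_{j-1}.
\]
Together with~\eqref{eq:length} and~\eqref{eq:deficit}, this gives
\[
\varepsilon_j\le\varepsilon_{j-1}+2\sqrt{NB/(mk)}+2\sqrt{(\ell+1)/m}.
\]
Finally, $\hat e$ is $\mathcal F_\ell$-measurable because $t_\ell>T$. Thus $\E\langle\hat e,v_\ell\rangle^2=\E[\hat e^TS_\ell\hat e]\le1/m+\varepsilon_\ell$.
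\end{proof}

\begin{lemma}\label{lem:product}
Let $m\ge\ell$, and let $\Pi$ be a matrix with $m$ columns that is a product of at most $\ell$ independent factors. Suppose each factor has $r\ge m$ rows and independent $\mathcal N(0,1/r)$ entries, where $r$ may vary between factors. Then $\E\|\Pi\|^2\le C\ell$.
\end{lemma}

\begin{proof}
Let $g\sim\mathcal N(0,I_m)$ be independent of $\Pi$, and let $p=\lceil m/\ell\rceil$. Since $\E(\chi_r^2/r)^p=\prod_{q<p}(1+2q/r)\le e^{p^2/r}$, we have $\E\|\Pi g\|^{2p}\le m^pe^{(\ell+1)p^2/m}\le m^pe^{4p}$. Projecting $g$ onto a top right singular vector of $\Pi$ gives
\[
\E\|\Pi g\|^{2p}\ge(2p-1)!!\,\E\|\Pi\|^{2p}\ge(p/e)^p\,\E\|\Pi\|^{2p}.
\]
Hence $\E\|\Pi\|^2\le e^5m/p\le e^5\ell$.
\end{proof}

We now encode the matrices as data. Let $\mathcal R$ be a set of relays of length $\ell+1$, with $(\ell+1)|\mathcal R|k\le d$. Each relay $(i_0,\dots,i_\ell)$ receives its own matrices $G_0,\dots,G_\ell$ and its own coordinate blocks $E_0,\dots,E_\ell$ of $\R^d$, with $\dim E_j=k_j$. All blocks are mutually orthogonal. For $1\le j\le\ell$, let $Z_j$ be the $d\times m$ matrix that vanishes outside $E_{j-1}\oplus E_j$ and there equals
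\[
\begin{pmatrix}I_m\\ G_j/\sqrt k\end{pmatrix}\ \text{ for odd }j,\qquad
\begin{pmatrix}G_j^T/\sqrt k\\ I_m\end{pmatrix}\ \text{ for even }j.
\]
Let $U_j=I_m$ for odd $j$ and $U_j=G_jG_{j-1}/\sqrt{mk}$ for even $j$. Given $M\ge2$, put
\[
\mu=\frac1{N(\ell+1)|\mathcal R|},\qquad\rho^2=\frac1{48\ell M^7}.
\]
For each relay, agent $i_0$ places mass $N\mu$ at $\rho v_0\in E_0$. For $j\ge1$, agent $i_j$ spreads mass $N\mu$ evenly over the $2m$ columns of $\rho Z_j$ and $-\rho Z_j$. We call these points layer $0$ and layer $j$. Any point outside $\Ball$ is moved to the origin, where each agent also puts its remaining mass. Each $\mathcal D_i$ then depends only on the matrices of agent $i$.

\begin{lemma}\label{lem:embed}
Suppose that for every relay in $\mathcal R$ and all $1\le j'\le j\le\ell$,
\begin{equation}\label{eq:good}
\|v_0\|\le M,\qquad\|Z_j\|^2\le M,\qquad\|U_j\cdots U_{j'}\|\le M.
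\end{equation}
Then for every relay, the component $x^*_\ell$ of $x^*$ in $E_\ell$ satisfies $\|x^*_\ell/\chi-v_\ell\|\le1/4$, where
\[
\chi=\mu\rho\,(-\mu\rho^2\kappa/3)^\ell\,m^{-\lceil\ell/2\rceil}(mk)^{-\lfloor\ell/2\rfloor/2}.
\]
\end{lemma}

\begin{proof}
All data points have norm at most $\rho M\le1$, and so does $x^*$. Put $\vartheta=\rho^2M^2=1/(48\ell M^5)$. In~\eqref{eq:karcher}, every $c$, and hence $\lambda$, is $1+\mathcal O(|\kappa|\vartheta)$. By the mean value theorem, a pair $\pm z$ contributes to $\lambda x^*$ the vector
\[
\frac\mu{2m}\big(w(c(x^*,z))-w(c(x^*,-z))\big)z=\frac{\mu\kappa}m\,w'(\tilde c)\,\langle x^*,z\rangle z,\qquad\tilde c=1+\mathcal O(|\kappa|\vartheta).
\]
Let $x$ be the part of $x^*$ in the blocks of one relay, and let $\tau=-\mu\rho^2\kappa/(3m)$. Then $x$ satisfies the exact equation
\begin{equation}\label{eq:linear}
x=\mu\rho\,\Theta_0v_0+\tau\sum_{j=1}^\ell Z_j\Theta_jZ_j^Tx.
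\end{equation}
Here the $\Theta_j$ are diagonal $m\times m$ matrices with entries $w(c)/\lambda$ or $-3w'(\tilde c)/\lambda$. For small $\kappa_0$, we have $\|\Theta_j-I\|\le\vartheta$ and $|\tau|\le\vartheta$.

Let $\gamma_j=1$ for odd $j$ and $\gamma_j=\sqrt{m/k}$ for even $j$. Then $Z_j^TZ_{j-1}=\gamma_jU_j$ for $j\ge2$, and $Z_j^TZ_{j'}=0$ if $|j-j'|\ge2$. Set
\[
a_j=\mu\rho\,\tau^{j-1}\gamma_1\cdots\gamma_j,\qquad\xi_j=Z_j^Tx/a_j,\qquad\xi_0=v_0.
\]
Multiplying~\eqref{eq:linear} by $Z_j^T/a_j$ gives
\[
\xi_j=U_j\Theta_{j-1}\xi_{j-1}+\tau Z_j^TZ_j\Theta_j\xi_j+\tau^2\gamma_{j+1}^2U_{j+1}^T\Theta_{j+1}\xi_{j+1},
\]
where the last term is absent for $j=\ell$. With $\bar\xi=\max_{0\le j\le\ell}\|\xi_j\|$, it follows that $\|\xi_j-U_j\xi_{j-1}\|\le5M\vartheta\bar\xi$. Unrolling this recursion and using~\eqref{eq:good} yields
\[
\|\xi_j-U_j\cdots U_1v_0\|\le5\ell M^2\vartheta\,\bar\xi\le\bar\xi/2 .
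\]
Thus $\bar\xi\le2M^2$, and the left-hand side is at most $10\ell M^4\vartheta$.

Note that $\chi=\tau a_\ell$. If $\ell$ is even, then $U_\ell\cdots U_1v_0=v_\ell$, and~\eqref{eq:linear} gives $x_\ell^*=\chi\Theta_\ell\xi_\ell$. If $\ell$ is odd, then $U_\ell\cdots U_1v_0=v_{\ell-1}$ and $x^*_\ell=\chi(G_\ell/\sqrt k)\Theta_\ell\xi_\ell$. In both cases
\[
\|x_\ell^*/\chi-v_\ell\|\le M\big(2M^2\vartheta+10\ell M^4\vartheta\big)\le12\ell M^5\vartheta=1/4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
By Theorem~\ref{th:sync}, all stages are completed. Fix the data. Then $L=L_{\tilde b}$ is deterministic, $\|L-L_b\|\le\epsilon_0$ and $\|L\|\le3$. On $\mathcal U$ we have $\|\Phi\|\le2$, so $\|\Gamma_i\|\le2\delta$. By induction, every iterate has norm at most $3(3/2+2\delta+2\epsilon_0+140\delta)\le10$, and so lies in $\mathcal U$.

Fix a stage $j$. Put $\Delta_k=u^{(k)}-u^*$ and $h_k=\Phi(u^{(k)})-\Phi(u^{(0)})$. Subtracting the fixed-point equation of Lemma~\ref{lem:lift} from the update gives
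\begin{equation}\label{eq:step}
\Delta_k=L\Big(A\big(\Phi(u^{(0)})-\Phi(u^*)\big)+\Psi_k(h_{k-1})\Big)+r,\qquad\|r\|\le8\epsilon_0,
\end{equation}
where $r$ collects the rounding errors. Hence
\[
\|\Delta_k\|\le24\delta\|\Delta_0\|+21\delta\|\Delta_{k-1}\|+8\epsilon_0.
\]
By induction $\|\Delta_k\|\le\|\Delta_0\|+11\epsilon_0$, and therefore $\|h_k\|\le2\|\Delta_0\|+11\epsilon_0$. The vector $h_{k-1}$ is independent of the $k$-th sketches of this stage, so Lemma~\ref{lem:sketch} applies to it.

\emph{Odd stages.} The expression multiplied by $L$ in~\eqref{eq:step} equals
\[
A\big(\Phi(u^{(k-1)})-\Phi(u^*)\big)+\big(\Psi_k(h_{k-1})-Ah_{k-1}\big).
\]
Lemma~\ref{lem:feature} with $\gamma=\delta$, Lemma~\ref{lem:sketch} and~\eqref{eq:norms} give
\[
\|\Delta_k\|_\diamond\le3\delta\|\Delta_{k-1}\|_\diamond+48\delta n^{-1/2}\|\Delta_0\|_{L^2}+C\epsilon_0.
\]
Since $(3\delta)^K\le3\delta/n$, we conclude that
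\begin{equation}\label{eq:odd}
\|u_j-u^*\|_\diamond\le\frac{C\delta}{\sqrt n}\,\|u_{j-1}-u^*\|_{L^2}+C\epsilon_0 .
\end{equation}

\emph{Even stages.} Let $A=H+R$ be the average of the agents' splittings. The same expression now equals
\[
R\big(\Phi(u^{(0)})-\Phi(u^*)\big)+H\big(\Phi(u^{(k-1)})-\Phi(u^*)\big)+\big(\Psi_k(h_{k-1})-Hh_{k-1}\big).
\]
Lemma~\ref{lem:feature} applies to $R$ with $\gamma=2\delta/m$. Hence
\[
\|\Delta_k\|_{L^2}\le\frac{6\delta}m\|\Delta_0\|_\diamond+3\delta\|\Delta_{k-1}\|_{L^2}+\frac{12\delta}{\sqrt n}\|\Delta_0\|_{L^2}+C\epsilon_0 .
\]
By~\eqref{eq:norms}, $n^{-1/2}\|\Delta_0\|_{L^2}\le\|\Delta_0\|_\diamond/m$. Therefore
\begin{equation}\label{eq:even}
\|u_j-u^*\|_{L^2}\le\frac{C\delta}m\,\|u_{j-1}-u^*\|_\diamond+C\epsilon_0 .
\end{equation}

\emph{Accuracy.} Alternate~\eqref{eq:odd} and~\eqref{eq:even}, starting from $\|u_0-u^*\|\le2$. Both $n^{-1/2}$ and $1/m$ are at least $1/D$, so the terms in $\epsilon_0=(\delta/D)^\ell$ are absorbed. If $\ell$ is odd, converting to the $L^2$ norm by~\eqref{eq:norms} turns the last factor $n^{-1/2}$ into $1/m$. Since $X$ is Lipschitz,
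\begin{equation}\label{eq:final}
\big(\E[\dist^2(\hat x,x^*)]\big)^{1/2}\le(C|\kappa|)^\ell\,m^{-\lceil\ell/2\rceil}\,n^{-\lfloor\ell/2\rfloor/2}.
\end{equation}

\emph{Budget.} An agent sends $\ell+1$ rounded vectors of $CD\ell\log(d/|\kappa|)$ bits each, and $\ell K$ sketches of $Cn\log(2m)$ bits each. The total is at most $\Lambda_1n$, where $\Lambda_1=C\ell^2\log^2(d/|\kappa|)$. Take $m=\lfloor B/(\Lambda_1D)\rfloor$. If $2\Lambda_1d\le B\le d^2$, then $1\le m\le D$, $m\ge B/(4\Lambda_1d)$ and $n\ge B/(2\Lambda_1)$. Substituting into~\eqref{eq:final} proves the theorem, with $\Lambda$ a constant multiple of $\Lambda_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Put $P=N\ell|\mathcal R|/\eta\ge4$. For a large universal constant $C_1$, let
\[
k=\Big\lfloor\frac d{(\ell+1)|\mathcal R|}\Big\rfloor,\qquad m=\big\lceil P^{C_1}B/k\big\rceil,\qquad M=P^{C_1}.
\]
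The exponent in $Q=P^C$ is chosen after $C_1$. The hypothesis $d\le B\le d^2/Q$ implies $d\ge Q$, so $k\ge d/P$. Consequently
\begin{equation}\label{eq:params}
P^{C_1}\le m\le2P^{C_1+1}B/d\le k,\qquad P^{C_1}B\le mk\le2P^{C_1}B.
\end{equation}

Use the data constructed before Lemma~\ref{lem:embed}, with all matrices independent and standard Gaussian. There are at most $3\ell^2|\mathcal R|$ conditions in~\eqref{eq:good}. By Lemma~\ref{lem:product} and Markov's inequality, each fails with probability at most $C\ell/M$. Thus they all hold with probability at least $1-\eta/2$.

Fix a schedule, an unserved relay in $\mathcal R$, and a protocol. Let $\hat x_\ell$ be the component of $\hat x$ in the block $E_\ell$ of this relay, and let $\hat e\in E_\ell$ be a unit vector whose span contains $\hat x_\ell$. Conditionally on the matrices of the other relays, Lemma~\ref{lem:chain} applies. With~\eqref{eq:length} and~\eqref{eq:params}, it gives
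\[
\E\big|1-\|v_\ell\|^2\big|+\E\langle\hat e,v_\ell\rangle^2\le\eta/4 .
\]
By Markov's inequality, with probability at least $1-\eta/3$,
\[
\|\hat x_\ell/\chi-v_\ell\|^2\ge\|v_\ell\|^2-\langle\hat e,v_\ell\rangle^2\ge1/4 .
\]
When~\eqref{eq:good} also holds, Lemma~\ref{lem:embed} gives $\|\hat x-x^*\|\ge|\chi|/4$, and so $\dist(\hat x,x^*)\ge|\chi|/8$. Finally, $1/\mu$ and $1/\rho$ are bounded by fixed powers of $P$. By~\eqref{eq:params}, $|\chi|/8\ge Q^{-\ell}\mathcal E_\ell$ once $C$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stream}}

The invariance argument below is that of~\cite{AS15}, with totally geodesic submanifolds in place of coordinate subspaces.

\begin{proof}
Choose an unserved relay $(i_0,\dots,i_\ell)$, with times $t_j$ as in~\eqref{eq:times}. Construct the data for this relay alone, with $m=k=1$, all $G_j=1$, and $M=2$. Condition~\eqref{eq:good} holds and $v_\ell=1$, so Lemma~\ref{lem:embed} gives $|x^*_\ell|\ge3|\chi|/4$.

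Let $\mathcal M_j$ be the set of $(x^0,x)\in\mathcal M$ with $x\in E_0\oplus\dots\oplus E_{j-1}$. It is totally geodesic, and all the permitted geometric operations preserve its points and tangent vectors. The layers below $j$ lie in $\mathcal M_j$. The layers above $j$ consist of pairs $\pm z$ orthogonal to $E_0\oplus\dots\oplus E_{j-1}$, whose normal contributions in~\eqref{eq:log} cancel. Hence $\mathrm{grad}f_i$ is tangent to $\mathcal M_j$ along $\mathcal M_j$ whenever $i\ne i_j$.

We claim that everything the server holds before the uploads of round $t_j$ lies in, or is tangent to, $\mathcal M_j$. We use induction on $j$ and, for each $j$, on the rounds. An agent $i\ne i_j$ cannot leave $\mathcal M_j$ while the broadcasts stay there. Agent $i_0$ is silent before $t_0$. For $j\ge1$, the uploads of $i_j$ before $t_j$ occur in rounds up to $t_{j-1}$. They are computed from broadcasts in $\mathcal M_{j-1}$, and they stay in $\mathcal M_{j-1}$ because $i_j\ne i_{j-1}$. This proves the claim.

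Since $t_\ell>T$, the output lies in the hypersurface $\{x_\ell=0\}$. The distance from $x^*$ to this hypersurface is $|\kappa|^{-1/2}\arcsin(|\kappa|^{1/2}|x^*_\ell|)$, with $\operatorname{arsinh}$ in place of $\arcsin$ if $\kappa<0$. It is at least $|x^*_\ell|/2\ge3|\chi|/8\ge(N\ell)^{-C\ell}|\kappa|^\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:random}}

\begin{proof}
For fixed $\ell$ we have $\mathcal E_\ell=d^{-s_\ell+o(1)}$. Also $\ell^*\ge2$ and $s_{\ell^*-1}<s<s_{\ell^*}$. Run RFedAS with $\ell^*$ stages. On each schedule with $T_{\ell^*}\le T$, Theorem~\ref{th:upper} and Markov's inequality show that it succeeds with probability $1-o(1)$, uniformly in the data.

Conversely, apply Theorem~\ref{th:lower} with $\ell=\ell^*-1$, any fixed $\eta$, and $\mathcal R$ the set of all relays of length $\ell^*$. The resulting random data do not depend on the schedule. For large $d$, on each schedule with $T_{\ell^*}>T$, every protocol succeeds with probability at most $\eta$. Hence for every protocol there are data on which it succeeds with probability at most $\mathbb P\{T_{\ell^*}\le T\}+\eta$. Letting $\eta\to0$ proves the limit.

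For the last claim, cut the infinite random schedule into consecutive sweeps, each being the shortest block of rounds in which every agent participates. Their lengths are independent copies of $T_1$. The first $\ell$ sweeps serve every relay of length $\ell$, so $\E[T_\ell]\le\ell\,\E[T_1]$.

Now let $q=\lceil\ell/2\rceil$. From each of the first $q$ sweeps, choose an agent that appears only in the last round of that sweep. This sequence of agents cannot be served before the end of sweep $q$. Inserting another agent between equal neighbors turns it into a relay of length at most $2q-1\le\ell$. Thus $T_\ell$ is at least the total length of $q$ sweeps, and $\E[T_\ell]\ge q\,\E[T_1]$.
\end{proof}

\section{Supplementary Proofs}

\subsection{Proof of Lemma~\ref{lem:lift}}\label{pf:lift}

\begin{proof}
\emph{Item 1.} The bound on $b_i$ follows from $|z^0-1|\le C|\kappa|$. On the complex polydisc $|\alpha|,|\sigma|,|t|\le20$, we have $|a|\ge1/2$. For small $\kappa_0$, the functions $\omega_z$ and $t\omega_z$ are therefore holomorphic near this polydisc and bounded on it by $C|\kappa|$, uniformly in $z\in\Ball$.

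Let $g=\sum c_{pqr}\alpha^p\sigma^qt^r$ be either function. Its coefficients are real, and Parseval's identity on the torus gives $\sum c_{pqr}^2\,20^{2(p+q+r)}\le C\kappa^2$. Let $e_\alpha,e_\sigma$ be the first two basis vectors of $\R^D$, and regard $z$ as $(0,0,z)$. Then $g(\alpha,\sigma,\langle y,z\rangle)=\langle\psi,\Phi(u)\rangle$ on $\mathcal U$, where
\[
\psi=\sum_{p,q,r\ge0}c_{pqr}\,20^{p+q+r}\;e_\alpha^{\otimes p}\otimes e_\sigma^{\otimes q}\otimes z^{\otimes r}.
\]
The tensors in this sum are mutually orthogonal and have norm at most one, so $\|\psi\|\le C|\kappa|$. Let $\psi_z$ and $\psi_z'$ be the vectors obtained from $\omega_z$ and $t\omega_z$. Then
\[
A_i=\E_{z\sim\mathcal D_i}\big[(40z^0,0,z)\otimes\psi_z+e_\sigma\otimes\psi'_z\big]
\]
satisfies $\Gamma_i=A_i\Phi$ and $\|A_i\|_*\le C_0|\kappa|$. Decrease $\kappa_0$ so that $C_0\kappa_0\le1/100$.

\emph{Item 2.} Take $\lambda=1+\mathcal O(|\kappa|)$ from~\eqref{eq:karcher}. Define $u^*$ by
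\[
a^*=1+\alpha^*/40=\lambda x^{*0},\qquad y^*=\lambda x^*,\qquad\sigma^*=\|y^*\|^2.
\]
Then $\|u^*\|\le2$ for small $\kappa_0$, and $X(u^*)=x^*$. Since $1+\kappa\sigma^*/(a^*)^2=(x^{*0})^{-2}$, the value $\omega=\omega_z(\alpha^*,\sigma^*,\langle y^*,z\rangle)$ equals $w(c(x^*,z))-1$. With $\bar z=\E[z]$, equation~\eqref{eq:karcher} becomes
\[
\alpha^*=40\,\E[z^0-1]+40\,\E[\omega z^0],\qquad y^*=\bar z+\E[\omega z].
\]
Taking the inner product of the second identity with $y^*$ gives $\sigma^*=\langle y^*,\bar z\rangle+\E[\omega\langle y^*,z\rangle]$. These three identities say that $u^*=L_b(b+\Gamma(u^*))$. Finally, $a\in[3/4,5/4]$ and $\|y\|\le10$ on $\mathcal U$, so $X$ has a bounded derivative there.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{pf:sketch}

\begin{proof}
\emph{The splitting.} Let $A=\sum_{l=1}^D\nu_l\,\phi_l\otimes\psi_l$ be a singular value decomposition with decreasing $\nu_l$, so that $\nu_l\le\delta/l$. For $l\le m$, the sender transmits a point $\tilde\phi_l$ of a fixed net of the unit sphere with $\|\tilde\phi_l-\phi_l\|\le1/m$. This takes $Cn\log(2m)$ bits. Put $H=\sum_{l\le m}\nu_l\,\tilde\phi_l\otimes\psi_l$, so that $\|H\|\le\delta$. The remainder $R=A-H$ is the sum of two parts. The rounding part has nuclear norm at most $\delta/m$. The part with $l>m$ has operator norm at most $\delta/m$ and Frobenius norm at most $\delta/\sqrt m$. This proves the bounds on $R$.

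Recall that an isonormal process $W$ on a Hilbert space is a centered Gaussian family with $\E[W(h)W(h')]=\langle h,h'\rangle$. If $g$ and $g'$ are centered and jointly Gaussian with $\E[g^2]=1$, then
\begin{equation}\label{eq:sign}
\E[\sign(g)\,g']=\sqrt{2/\pi}\;\E[gg'].
\end{equation}
We first treat a fixed $h\ne0$.

\emph{The map $\widehat H$.} Repeat the following $n$ times independently. The sender draws $l\le m$ with probability $\nu_l/\delta$, and a null symbol with the remaining probability. It transmits the outcome and, unless it is null, the bit $\sign W(\psi_l)$, where $W$ is a shared isonormal process on $\mathcal H$ independent of $l$. The receiver forms
\[
\sqrt{\pi/2}\;\delta\,\sign(W(\psi_l))\,W(h)\,\tilde\phi_l,
\]
or zero for the null symbol. By~\eqref{eq:sign}, this vector has mean $Hh$, and its expected squared norm is at most $\frac\pi2\delta^2\|h\|^2$. Let $\widehat H(h)$ be the average of the $n$ copies, projected onto the ball of radius $\delta\|h\|$ about zero. That ball contains $Hh$, so $\|\widehat H(h)-Hh\|_{L^2}\le2\delta\|h\|/\sqrt n$.

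\emph{The map $\widehat A$.} Let $\varrho=2\delta/\sqrt m$, and again repeat $n$ times independently. Take a shared isonormal process $W$ on $\R^D\otimes\mathcal H$ and an independent standard normal variable $\xi$. The sender transmits
\[
s=\sign\Big(W(R)+\sqrt{\varrho^2-\|R\|_{\mathrm F}^2}\;\xi\Big).
\]
The receiver forms $\sqrt{\pi/2}\,\varrho\,s\,g$, where $g=(W(e_p\otimes h))_{p=1}^D\sim\mathcal N(0,\|h\|^2I)$. By~\eqref{eq:sign}, this vector has mean $Rh$. Its second moment matrix is $\frac\pi2\varrho^2\|h\|^2I$. Let $Y$ be the average of the $n$ copies and $e=Y-Rh$. Then
\[
\E[ee^T]\preceq\frac{9\delta^2\|h\|^2}{mn}\,I.
\]

The $n$ vectors $g/\|h\|$ are the columns of a $D\times n$ standard Gaussian matrix $G$, and the vector of signs has norm $\sqrt n$. Hence $\|Y\|\le3\delta\|h\|\,\|G\|/\sqrt n$. Let $\widehat R(h)$ be the projection of $Y$ onto the ball of radius $6\delta\|h\|$ about zero. Since $\E\|G\|\le2\sqrt n$ and $\mathrm{Var}\|G\|\le1$,
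\[
\|\widehat R(h)-Y\|_{L^2}\le3\delta\|h\|\,\big\|(\|G\|/\sqrt n-2)_+\big\|_{L^2}\le3\delta\|h\|/\sqrt n .
\]
Set $\widehat A=\widehat H+\widehat R$. Then $\|\widehat A(h)\|\le7\delta\|h\|$, and $\widehat A(h)-Ah=e+e'$ with $\|e'\|_{L^2}\le5\delta\|h\|/\sqrt n$. This decomposition gives the bound $8\delta\|h\|/\sqrt n$ in $\|\cdot\|_\diamond$.

For a random independent $h$, apply the second moment bounds conditionally on $h$ and then average. The indices and signs take a further $Cn\log(2m)$ bits, and the message does not depend on $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sync}}\label{pf:sync}

\begin{proof}
Agent $i$ can compute its stage-$j$ message once the other agents have uploaded their messages for all earlier stages, since it can compute its own. Let $t(i,j)$ be the round in which it uploads this message, or $\infty$ if it never does. With $t(i,0)=0$,
\[
t(i,j)=\min\Big\{t>\max_{i'\ne i}t(i',j-1):\ i\in\mathcal S_t\Big\}.
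\]
Starting from $i_\ell=i$ and following maximizers backwards produces a relay $(i_1,\dots,i_\ell)$. For this relay, $t(i_j,j)$ is the first participation of $i_j$ after round $t(i_{j-1},j-1)$, or after round $0$ if $j=1$. The schedule serves the relay at some rounds $t_1<\dots<t_\ell\le T$. By induction $t(i_j,j)\le t_j$, and so $t(i,\ell)\le T$.
\end{proof}

\end{document}
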